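# The Exact Measurement Cost of Multiple Orthogonal Least Squares on Infinite Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multiple orthogonal least squares (MOLS) is a greedy sparse recovery method that adds $L$ indices per iteration. Its published guarantees require more measurements as the signal gets longer. We ask how many are needed when one infinite dictionary must serve all lengths, so that every $K$-sparse signal is recovered from every finite choice of columns. For each $L\ge2$ the answer is exactly $L(3K-2)$, and the optimal worst-case number of iterations is exactly $3K-2$. A Vandermonde dictionary with geometric nodes attains both values. For $K\ge2$, no finite number of measurements suffices for orthogonal least squares (OLS, the case $L=1$) or for generalized orthogonal matching pursuit. If the matrix may be redesigned for each length, however, OLS succeeds with $O(K^3)$ measurements.

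## I. Introduction

Sparse recovery is the task of finding a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from
$$\mathbf y=\mathbf{\Phi x},\qquad \mathbf\Phi\in\mathbb R^{m\times n},\quad m<n. \tag{1}$$
Recovering all such vectors requires $m\ge2K$. Prony's method attains this bound for every $n$, but it relies on the algebraic structure of the matrix [2]. Methods that accept an arbitrary matrix are mostly convex or greedy. The standard convex method, basis pursuit (BP) [3], must pay for the length: if it recovers all $2s$-sparse vectors, then $m\ge s\ln(n/4s)/\ln9$ [4, Lemma 2.4].

The greedy methods include orthogonal matching pursuit (OMP) [5] and orthogonal least squares (OLS) [6]. Their versions with $L$ indices per iteration are generalized OMP (gOMP) [7] and the multiple OLS (MOLS) algorithm of Wang and Li [1], shown in Table I.

Wang and Li proved recovery in $K$ iterations under the restricted isometry property (RIP). For OLS their condition was later sharpened [8], [9]. Order $K\log(n/K)$ random measurements suffice for OLS with extra iterations [10] and for gOMP [11], and a similar bound for a fixed signal is given for MOLS in [12]. OMP and OLS with only $K$ iterations inherit the lower bound for BP, because their success on all signals implies that of BP [13], [14].

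**Table I. The MOLS algorithm, with the limit of $K$ iterations removed**

| Step | Operation |
|---|---|
| Input | $\mathbf\Phi$, $\mathbf y$, $K$, $L$ |
| Initialize | $k=0$, $\mathcal T^0=\emptyset$, $\mathbf r^0=\mathbf y$ |
| While $\mathbf r^k\ne\mathbf 0$ | Give each $i\notin\mathcal T^k$ the *score* $\lvert\langle\phi_i,\mathbf r^k\rangle\rvert/\lVert\mathbf P^\perp_{\mathcal T^k}\phi_i\rVert_2$. |
| | Add the $L$ indices of highest score to form $\mathcal T^{k+1}$, and increase $k$. |
| | Let $\mathbf x^k$ be the least squares fit on $\mathcal T^k$, and $\mathbf r^k=\mathbf y-\mathbf{\Phi x}^k$. |
| Output | The least squares fit on the $K$ largest entries of $\mathbf x^k$ in magnitude |

MOLS combines two features. It takes several indices at once, unlike OLS, and it renormalizes the projected columns, unlike gOMP. Under the RIP the denominators in Table I are close to one, so such an analysis shows little of what the combination achieves. We therefore ask a different question: *can MOLS keep working as columns are appended forever to a matrix of fixed height, and what is the least such height?* As with RIP and coherence conditions, we require the guarantee to survive the deletion of columns.

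Two earlier works are closest to this question. Soussen et al. [14] showed that renormalization lets OLS always find the last support index, and that OMP never recovers certain supports in $K$ steps. Elvira et al. [15] proved exact recovery by OMP on certain continuous dictionaries, which necessarily lie in an infinite-dimensional space.

Our contributions are as follows.

i) For every $L\ge2$, the least height is exactly $L(3K-2)$, and $3K-2$ iterations are necessary and sufficient. In particular, $6K-4$ measurements suffice for all $n$. The converse holds for every infinite dictionary.

ii) Both features of MOLS are needed. For OLS and gOMP, no infinite dictionary works at any height, even when $K=2$.

iii) For each finite $n$, there is nevertheless a matrix with $K^2(3K+2)$ rows on which OLS recovers every $K$-sparse signal.

The proofs use three existing tools: the variation-diminishing property [16], Neville elimination [17], and rapidly separated points of the kind used for stretched moment curves [18].

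Section II fixes notation, and Section III describes the selection rule for nearly parallel columns. Sections IV and V treat MOLS without and with noise. Section VI treats OLS and gOMP, and Section VII concludes.

## II. Preliminaries

### A. Notations

The columns $\phi_i$ have unit norm, and $\mathcal T$ is the support of $\mathbf x$. The matrix $\mathbf P^\perp_{\mathcal S}$ projects onto the orthogonal complement of the columns indexed by $\mathcal S$. A column with zero projection has score zero. A prime denotes transposition, and coordinates of columns are numbered from $0$.

Most proofs concern a sequence of instances with $m,K,L$ fixed, and we suppress the sequence index. We write $a\ll b$ if $a/b\to0$, $a\lesssim b$ if $a/b$ is bounded, and $a\sim b$ if $a/b\to1$. We pass to subsequences finitely often without comment. Thus signs and discrete data are constant, and every ratio considered converges in the extended reals.

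A *measure* is a finite sum $\mu=\sum_iw_i\delta_{t_i}$ with real weights $w_i\neq0$ and distinct *nodes* $t_i>0$. Its moments are $\mu_k=\sum_iw_it_i^k$. For a polynomial $F$, the measure $F\mu$ has weights $F(t_i)w_i$, with zero weights discarded.

### B. Definitions and Lemmas

**Definition 1.** An algorithm *recovers* $\mathbf x$ within $k$ iterations if, however ties are broken, there is $l\le k$ such that $\mathcal T^l\supseteq\mathcal T$ and $\mathbf\Phi_{\mathcal T^l}$ has full column rank.

The rank condition makes the least squares fit unique, so that $\mathbf x^l=\mathbf x$. It plays the role of the constraint $L\le m/K$ in [1].

**Definition 2.** An infinite sequence of unit vectors in $\mathbb R^m$ is a *$K$-universal dictionary* for an algorithm if the algorithm recovers every $K$-sparse signal with every matrix formed from $n$ of its members, for all $n>m$.

For $\mathbf a\in\mathbb R^d$ with nonzero entries and ratios $\theta_k=a_{k+1}/a_k\to0$, *eliminating* $\mathbf a$ means applying the map
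$$(z_k)_{k<d}\longmapsto(z_{k+1}-\theta_kz_k)_{k<d-1}, \tag{2}$$
whose kernel is spanned by $\mathbf a$.

**Lemma 1.** Suppose the columns indexed by $\mathcal S$ are eliminated in turn, and let $\mathbf E$ be the product of the maps (2). Then $\mathbf P_{\mathcal S}^\perp=\mathbf E'\mathbf{GE}$ with $\mathbf G\to\mathbf I$.

*Proof:* The map $\mathbf E$ is onto and its kernel is the span of $\mathbf\Phi_{\mathcal S}$, so we may take $\mathbf G=(\mathbf{EE}')^{-1}$. Each factor of $\mathbf E$ tends to a shift, so $\mathbf{EE}'\to\mathbf I$. ∎

We call images under $\mathbf E$ *current coordinates*. If the residual and a column have current coordinates $\mathbf z$ and $\mathbf a$, the score is $|\langle\mathbf z,\mathbf a\rangle_{\mathbf G}|/\|\mathbf a\|_{\mathbf G}$.

**Lemma 2.** Let $\lambda\neq0$ have at most $K$ nodes, all $\ll u$, and put $A=\max_{k<K}|\lambda_k|/u^k$. Then $A>0$, and $\lambda_k/u^k\ll A$ for each $k\ge K$.

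Define the *index* $\nu$ of $\lambda$ at scale $u$ as the largest $k$ for which $\lambda_k/(u^kA)$ has a nonzero limit. If $\sigma/u\to0$ slowly enough, then $F(t)=\sum_{k<K}(t/\sigma)^k$ satisfies
$$(F\lambda)_0\sim\lambda_\nu/\sigma^\nu,\qquad\text{and}\qquad (F\lambda)_1\sim\sigma(F\lambda)_0\ \text{ if }\nu\ge1. \tag{3}$$
One $\sigma$ can serve finitely many measures.

*Proof:* See Appendix A. ∎

**Definition 3.** Vectors $\mathbf a_1,\dots,\mathbf a_N\in\mathbb R^d$ with nonzero entries form a *chain* if the ratios $\theta_{i,k}=a_{i,k+1}/a_{i,k}$ satisfy
$$0<\theta_{1,k}\ll\theta_{2,k}\ll\dots\ll\theta_{N,k}\ll1,\qquad 0\le k\le d-2.$$
We say that $\mathbf a_i$ lies *above* $\mathbf a_j$ if $i>j$.

**Lemma 3.** (a) For every infinite dictionary in $\mathbb R^m$, there is a subspace of dimension $d\le m$ with an orthonormal basis in which members of the dictionary form chains of every length.

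(b) Eliminating a member $\mathbf a_s$ of a chain leaves a chain in the same order. The new coordinate $k$ of $\mathbf a_i$ is
$$\sim a_{i,k+1}\ \text{ if }i>s,\qquad \sim-\theta_{s,k}\,a_{i,k}\ \text{ if }i<s. \tag{4}$$

*Proof:* See Appendix B. ∎

By (4), a selection above two columns asymptotically preserves the ratios of their corresponding coordinates. A selection below both shifts these ratios by one place.

## III. Observation

The score in Table I measures an angle between projected vectors [1], [19]. For nearly parallel vectors, the order of the scores is governed by a single number.

**Proposition 1.** Let $\mathbf G\to\mathbf I$, $0<\beta\to0$ and $\tau\to0$. Suppose that
$$\mathbf a=\mathbf e_0+o(\beta),\qquad \mathbf b=\mathbf e_0+\beta\mathbf e_1+o(\beta),\qquad \mathbf z=\mathbf e_0+\tau\mathbf e_1+o(\beta+|\tau|).$$
Then, for the residual $\mathbf z$,
$$\operatorname{score}(\mathbf b)-\operatorname{score}(\mathbf a)=\beta\big(\tau-\beta/2+o(\beta+|\tau|)\big). \tag{5}$$

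*Proof:* See Appendix C. ∎

Consider a chain and a residual with $\tau=z_1/z_0\to0$ and $z_k\ll z_1$ for $k\ge2$. Applying (5) to each pair of columns gives two rules.

- **(R1)** If $\tau<0$, the columns in order of decreasing score are $1,2,\dots,N$.
- **(R2)** If $\tau\sim\theta_{j,0}$, the order is $j,j-1,\dots,1,j+1,\dots,N$.

The following informal picture explains why $L\ge2$ matters. Take columns $(1,t,t^2,\dots)'$, and a signal on two nodes much smaller than $\tau$. Selecting a wrong node $s$ replaces $1/\tau$ by about $1/\tau-1/s$. If $1/\tau$ is a long sum of reciprocals of nodes, OLS removes them one at a time and never reaches the support. MOLS also selects a second node much smaller than $\tau$, which makes $\tau$ negative and ends the sequence.

## IV. Exact Sparse Recovery with MOLS

### A. Main Results

Put $\psi(t)=(1,t,\dots,t^{m-1})'$.

**Theorem 1.** Let $K\ge1$, $L\ge2$ and $m\ge L(3K-2)$. There is $q\in(0,1)$, depending only on $K,L,m$, with the following property. If $0<t_1\le q$ and $0<t_{i+1}\le qt_i$ for all $i$, then
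$$\phi_i=\psi(t_i)/\|\psi(t_i)\|_2,\qquad i=1,2,\dots, \tag{6}$$
is a $K$-universal dictionary for MOLS. Recovery takes at most $3K-2$ iterations.

**Theorem 2.** Let $L\ge2$. Every $K$-universal dictionary for MOLS has $m\ge L(3K-2)$. Moreover, on some finite set of its columns, some $K$-sparse signal takes at least $3K-2$ iterations.

Thus the matrix with entries $q^{ik}$ is optimal among all infinite dictionaries, in both height and number of iterations. Theorem 2 also shows that, for $K\ge2$, the limit of $K$ iterations in [1] has to be lifted. Our proof establishes the existence of $q$ but does not give a numerical value.

### B. Proof of Theorem 1

Call a support node *pending* until it is selected. Call an iteration *wasted* if there is a pending node and none is selected. For counting purposes, let the algorithm run for $3K-2$ iterations even if the residual vanishes.

We claim that, for small $q$, at most $2K-2$ iterations are wasted. If this were false, there would be a sequence of counterexamples with $q\to0$. We work along such a sequence. Only the support nodes and the selected nodes enter the argument, so the value of $n$ is irrelevant.

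*1) Reduction to moments:* List the selected nodes as $s_0,s_1,\dots$, by iteration, and in increasing order within each iteration. We call the positions $p$ in this list *slots*. Let $\mu$ have weight $x_i/\|\psi(t_i)\|_2$ at $t_i$ for $i\in\mathcal T$, and put
$$\mu^p=\prod_{l<p}(1-t/s_l)\,\mu,\qquad \tau_p=\frac{\mu^p_1}{\mu^p_0}=s_p\Big(1-\frac{\mu_0^{p+1}}{\mu_0^p}\Big). \tag{7}$$

Eliminating $\psi(s)$ maps $\psi(t)$ to $(t-s)\psi(t)$, with one coordinate fewer. After $p$ selections, the current residual is therefore a nonzero multiple of $(\mu^p_k)_{k<m-p}$. At the start of each iteration, $m-p\ge L\ge2$.

Consider a wasted iteration with first slots $p$ and $p+1$. Call it *degenerate* if $\mu^p$ or $\mu^{p+1}$ has positive index at scale $1$. Otherwise $\tau_p\to0$ and
$$\mu^p_{k+1}-s_p\mu^p_k\ll\mu^p_1-s_p\mu^p_0,\qquad k\ge1.$$
By induction on $k$, this gives $\mu_k^p/\mu_0^p=o(s_p+|\tau_p|)$ for $k\ge2$. Proposition 1 now applies to $s_{p+1}$ and any pending node $t$. Since $s_{p+1}$ scores at least as high as $t$,
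$$\tau_p\ge(\tfrac12-o(1))\,s_{p+1}\ \text{ if }t<s_{p+1},\qquad \tau_p\le(\tfrac12+o(1))\,t\ \text{ if }t>s_{p+1}. \tag{8}$$

Call a nondegenerate wasted iteration *interior* if some pending node is smaller than $s_{p+1}$, and *low* otherwise.

*2) Degenerate and interior iterations:* These are counted by the following proposition, which is the main step of the proof.

**Proposition 2.** Let $\mu$ have $K\ge1$ nodes, and let $s_0,\dots,s_{N-1}>0$. Assume that any two different numbers among the nodes and the $s_p$ have ratio tending to $0$ or $\infty$. Define $\mu^p$ and $\tau_p$ by (7).

Let $\mathcal M$ be a set of slots such that each $p\in\mathcal M$ satisfies $\mu^p_0\ne0$, $\tau_p>s_p$, and one of the following:

- **(H)** $\tau_p\gg t$ for every node $t$ of $\mu$.
- **(P)** $p+1$ is a slot outside $\mathcal M$, $s_p\ll s_{p+1}\lesssim\tau_p$, and $\tau_p/t$ is bounded away from $1$ for every node $t$ of $\mu^p$.

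Then $|\mathcal M|\le K-1$.

*Proof:* See Appendix D. ∎

Apply Lemma 2 at scale $1$ to all nonzero $\mu^p$, with $q\ll\sigma\ll1$, and consider the measure $F\mu$.

From each degenerate iteration, take one of its first two slots with positive index. By (3), the ratio (7) for $F\mu$ is $\sim\sigma$ there, so (H) holds.

From each interior iteration, take its first slot $p$. By (8), condition (P) holds for $\mu$. Passing to $F\mu$ changes the zeroth moments at $p$ and $p+1$ by factors $1+o(1)$. Since $\tau_p\gg s_p$, the last expression in (7) shows that $\tau_p$ also changes by a factor $1+o(1)$. Hence (P) holds for $F\mu$.

Proposition 2 shows that at most $K-1$ iterations are degenerate or interior.

*3) Low iterations:* At a low iteration, the weights $w_i$ of $\mu^p$ satisfy
$$\sum_iw_i(t_i-\tau_p)=0.$$
By (8), $|t_i-\tau_p|$ has the order of $\max(t_i,|\tau_p|)$. At least two terms of the sum have maximal order. Charge the iteration to the largest node $t_i$ among those terms. Then $|w_i/w_j|\gtrsim t_j/t_i$ for every pending $t_j<t_i$.

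The nodes $s_p$ and $s_{p+1}$ lie below all pending nodes, so together they multiply $|w_i/w_j|$ by a factor $\sim(t_i/t_j)^2$. Any further selection $s\ne t_i,t_j$ multiplies it by
$$|t_i-s|/|t_j-s|\ge1-o(1).$$
Thus $w_j\ll w_i$ for as long as both nodes remain pending.

A second charge to $t_i$ would require a smaller node whose term has maximal order, which is now impossible. The smallest support node is never charged. Hence at most $K-1$ iterations are low.

*4) Overall count:* At most $2K-2$ iterations are wasted, so $\mathcal T\subseteq\mathcal T^{3K-2}$. This set indexes at most $m$ Vandermonde columns, which are independent. Independence also shows that the residual did not vanish while a node was pending. ∎

### C. Proof of Theorem 2

We work in the $d$-dimensional subspace of Lemma 3 and prove $d\ge L(3K-2)$ by induction on $K$. For $K=1$, the rank condition gives $d\ge L$. For $K\ge2$, we may assume
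$$d\ge L(3K-5)\ge3L(K-2)+2. \tag{9}$$

*1) The planned run:* Take a chain consisting of the following columns, from bottom to top:

- $L(K-1)$ wrong columns;
- a support column $b$;
- for $j=K-1,\dots,1$, a group of $L-1$ wrong columns followed by a support column $i_j$;
- $L(K-1)+m$ wrong columns.

The plan has $K-1$ stages of three iterations. Stage $j$ selects the $L$ highest remaining columns, then the $L$ lowest, and then the group of $i_j$. Within an iteration, we eliminate columns from the top down. By (9), the current dimension at the start of each stage is at least two.

*2) The signal:* Set $x_b=1$. For $j=K-1,\dots,1$, choose $x_{i_j}$ so that the planned residual at the start of stage $j$ satisfies
$$z_1=\theta_{\mathrm{top},0}\,z_0, \tag{10}$$
where "top" is the highest remaining column. In current coordinates, (10) reads
$$\sum_{i\in\{b,\,i_j,\dots,i_{K-1}\}}x_ia_{i,0}\,(1-\theta_{i,0}/\theta_{\mathrm{top},0})=0. \tag{11}$$

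In the original coordinates, put $R_l(k)=x_{i_l}a_{i_l,k}/a_{b,k}$, so that $R_l(k)\ll R_l(k+1)$. By (4), for $l\ge j$ the corresponding ratio at the start of stage $j$ is $\sim R_l(k+(j-1)L)$.

We claim that $R_j((j-1)L)\sim-1$. If this holds for all $l>j$, the terms of those columns in (11) are negligible compared with the term of $b$. Equation (11) then gives the claim for $j$.

Consequently, at the start of stage $j$, the term of $i_j$ dominates every coordinate $k\ge1$ of the residual. In particular, $z_k\ll z_1$ for $k\ge2$.

*3) MOLS follows the plan:* If the current dimension falls below $L$ before $b$ is selected, recovery is impossible. We may therefore assume that it is at least $L$ at each planned iteration.

By (10) and (R2), the first iteration of stage $j$ selects the $L$ highest columns. Eliminating the highest one makes $z_0=0$. Each further elimination in this iteration, of a column $s$, acts by
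$$z_0\mapsto z_1-\theta_{s,0}z_0,\qquad z_1\mapsto-(1+o(1))\,\theta_{s,1}z_1.$$
If $z_0/z_1\le0$ beforehand, the new $\tau$ is negative and tends to zero. There is at least one such elimination, since $L\ge2$.

The term of $i_j$ still dominates the coordinates $k\ge1$. By (R1), the second iteration selects the $L$ lowest columns. This shifts the coordinate ratios by $L$ places, after which the term of $i_j$ dominates every coordinate. By (R2), the third iteration selects the group of $i_j$.

After $3K-3$ iterations, $b$ is still unselected. Recovery therefore needs at least $3K-2$ iterations, and so $L(3K-2)$ independent columns in $\mathbb R^d$. ∎

## V. Sparse Recovery with MOLS under Noise

### A. Main Results

Let $\mathbf y=\mathbf{\Phi x}+\mathbf v$. At fixed $m$, the noise that any decoder can tolerate in support recovery tends to zero with $n$, because some two columns approach each other. For the dictionary (6), the following level is tolerated.

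**Theorem 3.** The constant $q$ in Theorem 1 can be chosen so that the following also holds. Let $\mathbf\Phi$ consist of $n>m$ columns from (6), with smallest node $t_{\min}$. Let $|\mathcal T|=K$ and $x_{\min}=\min_{i\in\mathcal T}|x_i|$. If
$$\|\mathbf v\|_2\le t_{\min}^{2m}\,x_{\min}, \tag{12}$$
then MOLS, run for $3K-2$ iterations, outputs the least squares fit on the true support.

For $t_i=q^i$ this level is exponentially small in $n$. The theorem therefore does not make (6) a practical design for noisy data.

### B. Proof of Theorem 3

We follow Section IV-B. At the first slot $p\le m-2$ of a wasted iteration, let $Q(t)=\prod_{l<p}(t-s_l)$. The current residual has coordinates $(Q\mu)_k+O(\|\mathbf v\|_2)$.

Fix a pending node $t_i$, and integrate against $Q\mu$ the product of $t-t_j$ over the other pending nodes. This polynomial has bounded coefficients, so
$$\max_{k<K}|(Q\mu)_k|\gtrsim x_{\min}\,t_{\min}^{m+K-3}.$$
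At a nondegenerate iteration the maximum is attained at $k=0$. By (12), the noise then changes the normalized residual by $o(t_{\min})$, and (8) still holds. No other part of the count used the selection rule. Hence $\mathcal T\subseteq\mathcal S:=\mathcal T^{3K-2}$.

Lagrange interpolation gives a left inverse of $\mathbf\Phi_{\mathcal S}$ with norm $O(t_{\min}^{1-m})$, and the pseudoinverse has no larger norm. Thus $\|\mathbf x^{3K-2}-\mathbf x\|_2\ll x_{\min}$, and the $K$ largest entries lie on $\mathcal T$. ∎

## VI. Comparison with OLS and gOMP

### A. Main Results

The gOMP algorithm is obtained from Table I by using the score $|\langle\phi_i,\mathbf r^k\rangle|$.

**Theorem 4.** For no $m$ is there a $2$-universal dictionary in $\mathbb R^m$ for OLS, or for gOMP with any $L\ge1$.

For OLS, the obstruction depends on the dictionary being fixed in advance.

**Theorem 5.** Let $m=K^2(3K+2)$. For every $n>m$, there is an $m\times n$ matrix with which OLS recovers every $K$-sparse signal in fewer than $m$ iterations.

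*Proof:* See Appendix E. ∎

The matrix in Theorem 5 inserts a negative power of the nodes at regular intervals among the positive powers. After each insertion, the signal must satisfy a new approximate linear equation to sustain the sequence of wrong selections described in Section III.

### B. Proof of Theorem 4

Take a chain of $m+L+1$ dictionary members in $\mathbb R^d$. If $d=1$, no two columns are independent, so assume $d\ge2$.

*1) OLS:* We show by induction on $d$, for any chain of length at least $d+1$ and any $\mathbf G\to\mathbf I$, that there is a signal $\mathbf z=x_1\mathbf a_1+x_2\mathbf a_2$ with
$$x_1a_{1,0}\sim-x_2a_{2,0},\qquad z_1/z_0\sim\theta_{3,0}, \tag{13}$$
on which OLS selects $\mathbf a_3,\dots,\mathbf a_{d+1}$ and reaches zero residual. For $d=2$, take $\mathbf z=\mathbf a_3$.

For $d>2$, eliminate $\mathbf a_3$ and take the coefficients supplied by the induction hypothesis. By (4), the first relation in (13) holds in the original coordinates too. Thus $z_k\sim x_2a_{2,k}$ for $k\ge1$.

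The eliminated vector $\tilde{\mathbf z}$ satisfies $\tilde z_1\sim-\theta_{3,1}z_1$ and $\tilde z_1/\tilde z_0\sim\theta_{4,1}$. Therefore
$$z_1-\theta_{3,0}z_0=\tilde z_0\ll z_1,$$
which is the second relation in (13). By (R2), OLS first selects $\mathbf a_3$, and the induction is complete. The run ends without selecting either support column.

*2) gOMP:* Take $\mathbf y=\mathbf a_1+\varepsilon\mathbf a_{L+1}$. In the first iteration, the scores equal those of MOLS. By (R2), the selected columns are $\mathbf a_1,\dots,\mathbf a_L$ when $\varepsilon>0$ is small enough. If $d\le L$, recovery has already failed.

Otherwise, the residual is a multiple of the projection of $\mathbf a_{L+1}$. Up to a common factor, the score of a column is asymptotic to the magnitude of its current coordinate $0$. By (4), that coordinate is $\sim a_{i,L}$. The columns have unit norm, so $a_{i,0}\to1$ and $a_{i,L}\ll a_{i+1,L}$.

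Hence gOMP selects the $L$ highest columns. By (4), this preserves the ratios among the remaining columns, so the same happens at every later iteration. The dimension is exhausted before $\mathbf a_{L+1}$ is selected. ∎

## VII. Conclusion

We have determined the cost of running MOLS on one dictionary for all signal lengths. For $L\ge2$, it is exactly $L(3K-2)$ measurements and $3K-2$ iterations. For $K\ge2$, removing either the multiple selection or the renormalization makes the cost infinite.

The converse results concern fixed dictionaries in the sense of Definition 2, and Theorem 5 shows that this restriction matters for OLS. The optimal heights for matrices designed separately for each $n$ are not determined here. Neither are the best ratio $q$ and the best noise tolerance.

## Appendix A: Proof of Lemma 2

Rescale so that $u=1$. The first $K$ moments cannot all vanish, so $A>0$. For $k\ge K$, the remainder of $t^k$ modulo $\prod_i(t-t_i)$ has degree below $K$ and coefficients tending to zero. Hence $\lambda_k\ll A$.

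For $k<\nu$, we have $\lambda_k/\sigma^k\ll\lambda_\nu/\sigma^\nu$ whenever $\sigma\to0$. For $\nu<k\le K$, the same holds if $\sigma\to0$ slowly enough, since $\lambda_k\ll\lambda_\nu$. Now (3) follows from
$$(F\lambda)_0=\sum_{k=0}^{K-1}\frac{\lambda_k}{\sigma^k},\qquad (F\lambda)_1=\sigma\sum_{k=1}^{K}\frac{\lambda_k}{\sigma^k}.\qquad∎$$

## Appendix B: Proof of Lemma 3

(a) Choose a subspace $V$ of least dimension $d$ that contains infinitely many members, and discard the other members. Each proper subspace of $V$ contains only finitely many.

Suppose $\mathbf e_0,\dots,\mathbf e_{k-1}$ have been chosen, with $k<d$. The components of the members orthogonal to these vectors are eventually nonzero. Pass to a subsequence along which their normalizations converge, and call the limit $\mathbf e_k$.

Along the final subsequence, all coordinates are eventually positive and all ratios of consecutive coordinates tend to zero. Choosing $\mathbf a_N,\mathbf a_{N-1},\dots,\mathbf a_1$ successively far enough along it gives a chain.

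(b) The new coordinate is $a_{i,k}(\theta_{i,k}-\theta_{s,k})$, which gives (4). The new ratios are $\sim\theta_{i,k+1}\gg\theta_{s,k+1}$ for $i>s$. For $i<s$, they are $\sim\theta_{i,k}\theta_{s,k+1}/\theta_{s,k}\ll\theta_{s,k+1}$. The order is therefore preserved. ∎

## Appendix C: Proof of Proposition 1

All norms and inner products refer to $\mathbf G$, and a hat denotes normalization. We have $\mathbf b-\mathbf a=\beta(\mathbf e_1+o(1))$ and
$$\|\mathbf b\|-\|\mathbf a\|=\frac{\langle\mathbf b-\mathbf a,\mathbf b+\mathbf a\rangle}{\|\mathbf a\|+\|\mathbf b\|}=o(\beta).$$
Thus $\hat{\mathbf b}-\hat{\mathbf a}=\beta(\mathbf e_1+o(1))$. Both $\langle\mathbf z,\hat{\mathbf a}\rangle$ and $\langle\mathbf z,\hat{\mathbf b}\rangle$ tend to $1$, so the difference of the scores is
$$\langle\mathbf z,\hat{\mathbf b}-\hat{\mathbf a}\rangle=\langle\mathbf z-\mathbf a,\hat{\mathbf b}-\hat{\mathbf a}\rangle-\tfrac12\|\mathbf a\|\,\|\hat{\mathbf b}-\hat{\mathbf a}\|^2.$$
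Substituting $\mathbf z-\mathbf a=\tau\mathbf e_1+o(\beta+|\tau|)$ gives (5). ∎

## Appendix D: Proof of Proposition 2

Call the elements of $\mathcal M$ *marks*. If $K=1$, then $\tau_p$ equals the only node, so there are no marks. For $K\ge2$, we construct a measure with $K-1$ nodes and at least $|\mathcal M|-1$ marks. The result then follows by induction.

*1) Profiles:* Let $u$ be the largest node of $\mu$. Write $\mu^p=w^p\delta_u+\lambda^p$, where $\lambda^p$ has no mass at $u$. For $\mu^p\neq0$, define
$$A_p=|w^p|+\max_{k\le K-2}\frac{|\lambda^p_k|}{u^k},\qquad \omega=\lim\frac{w^p}{A_p},\qquad c_k=\lim\frac{\lambda_k^p}{u^kA_p}.$$
The *profile* $(\omega,c)$ is nonzero, and $c_k=0$ for $k\ge K-1$ by Lemma 2.

Let $\nu_p$ be the last $k$ with $c_k\ne0$, or $-1$ if $c=0$. If $c\ne0$, this is the index of $\lambda^p$ at scale $u$. Put
$$h_p=\nu_p\ \text{ if }\omega=0,\qquad h_p=\nu_p+1\ \text{ if }\omega\ne0.$$
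Then $\mu_k^p/(u^kA_p)\to\omega+c_k$, and this limit is nonzero at $k=h_p$.

We have $w^{p+1}=(1-u/s_p)w^p$ and $\lambda_k^{p+1}=\lambda_k^p-\lambda_{k+1}^p/s_p$. Up to a positive factor, the next profile is therefore
$$\begin{cases}(\omega,\ c)&\text{if }s_p\gg u,\\ (0,\ (c_k-c_{k+1})_k)&\text{if }s_p=u,\\ -(\omega,\ (c_{k+1})_k)&\text{if }s_p\ll u,\end{cases} \tag{14}$$
whenever the displayed pair is nonzero.

Call a slot *busy* if $h_p\ge1$. At such a slot the pair in (14) is nonzero. If $s_p\ll u$, or if $s_p=u$ and $\omega\ne0$, then $h_{p+1}=h_p-1$, and we call the slot a *descent*. At every other busy slot, $h_{p+1}=h_p$ and the moment of order $h_p$ keeps its sign.

Append further $s_p$, each much smaller than all earlier numbers, until the final measure is zero or has $h=0$. A maximal run of busy slots that starts with $h=v$ then contains exactly $v$ descents.

*2) Marks at busy slots:* Let $V_p\le h_p$ be the number of sign changes, ignoring zeros, in
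$$b_k=(-1)^k\mu_k^p,\qquad 0\le k\le h:=h_p.$$
At the next slot, $b_k$ becomes $\bar b_k=b_k+b_{k+1}/s_p$. Inserting $\bar b_k$ between $b_k$ and $b_{k+1}$ creates no sign change. Hence
$$b_0,\ \bar b_0,\ \bar b_1,\ \dots,\ \bar b_{h-1},\ b_h$$
has at most $V_p$ sign changes.

At a busy slot, the signs that define $V_{p+1}$ are obtained by deleting $b_0$, and also $b_h$ in the case of a descent. At a mark, $\tau_p>s_p$ gives $b_0\bar b_0<0$. So $V$ never increases along a run, and it drops at each mark. From any busy slot $p$ onward, the run therefore contains at most $h_p$ marks.

*3) The other marks:* Let $p$ be a mark with $h_p=0$. If $\omega\ne0$, then $c=0$ and $\tau_p\sim u$, contrary to both (H) and (P). Thus $\omega=0$, $\nu_p=0$ and $\tau_p\ll u$. The mark must satisfy (P), so $p+1$ is unmarked and $s_{p+1}\ll u$. There are three possibilities at $p+1$:

- (a) the slot is busy;
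- (b) $\omega\ne0$ and $c=0$;
- (c) $\omega=0$ and $\nu_{p+1}=0$.

In case (a), a run begins at $p+1$ with an unmarked descent. By step 2, this run has at most $h_{p+1}-1$ marks. Its $h_{p+1}$ descents therefore account for $p$ as well. If $\mathcal B$ and $\mathcal C$ are the sets of marks in cases (b) and (c), we obtain
$$|\mathcal M|\le\#\{\text{descents}\}+|\mathcal B|+|\mathcal C|. \tag{15}$$

Let $\mathcal Z=\{p:\nu_p\ge1,\ s_p\ll u\}$. Call a slot *exceptional* if it lies in $\mathcal B$ or is a descent outside $\mathcal Z$. Such a descent has $\omega\ne0$ and $c\ne0$, and either $s_p=u$, or $s_p\ll u$ with $\nu_p=0$.

After an exceptional slot, either $u$ has been removed or the profile has $\omega\ne0$ and $c=0$. By (14), the latter state persists until $u$ is removed, and from then on $\omega=0$. No later slot can be exceptional. Hence (15) gives
$$|\mathcal Z|+|\mathcal C|\ge|\mathcal M|-1. \tag{16}$$

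*4) Removing the largest node:* Apply Lemma 2 at scale $u$ to the nonzero $\lambda^p$. Choose $\sigma\ll u$ so that every node and every $s_p$ smaller than $u$ is $\ll\sigma$. Since $F>0$ on the positive axis, $\tilde\mu=F\lambda^0$ has $K-1$ nodes. Let $\tilde\tau_p$ be its ratios (7).

For $p\in\mathcal Z$, (3) gives $\tilde\tau_p\sim\sigma\gg s_p$, so (H) holds for $\tilde\mu$.

For $p\in\mathcal C$, (3) gives $\tilde\mu_0^p\sim\mu_0^p$ and $\tilde\mu_0^{p+1}\sim\mu_0^{p+1}$. Since $\tau_p\gg s_p$, (7) yields $\tilde\tau_p\sim\tau_p$. Also $p+1\notin\mathcal Z\cup\mathcal C$, so (P) holds for $\tilde\mu$.

The disjoint union $\mathcal Z\cup\mathcal C$ is thus a set of marks for $\tilde\mu$. By induction it has at most $K-2$ elements, and (16) completes the proof. ∎

## Appendix E: Proof of Theorem 5

*1) The matrix:* Put $P=3K+2$ and $\rho_k=\lfloor k/P\rfloor$. Let $\alpha_k=-\rho_k$ if $P$ divides $k$, and $\alpha_k=k-\rho_k$ otherwise. Then
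$$\{\alpha_0,\dots,\alpha_k\}=\{-\rho_k,\dots,k-\rho_k\}.$$
Take increasing nodes $t_1=M$ and $t_{i+1}=t_i^M$, where $M$ is large in terms of $K$. Column $i$ is $(\varepsilon^kt_i^{\alpha_k})_{k<m}$, where $\varepsilon$ is small in terms of $K$, $M$ and $n$.

Any $m$ columns are independent. Normalization only rescales $\mathbf x$, so we omit it. As before, we let the algorithm continue if the residual vanishes.

Let $|\mathcal S|=k<m$. For $l\ge k$, let $f_l$ be $t^{\alpha_l}$ minus its interpolant at the nodes of $\mathcal S$ from the span of $t^{\alpha_0},\dots,t^{\alpha_{k-1}}$. Form the vector whose entry $j$ is $\varepsilon^{l-j}$ times the coefficient of $t^{\alpha_j}$ in $f_l$. This vector is $\mathbf e_l+O(\varepsilon)$, and its inner product with column $i$ is $\varepsilon^lf_l(t_i)$.

These vectors form a basis of the orthogonal complement of the columns in $\mathcal S$. Hence, for any coefficients $\boldsymbol\xi$,
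$$\|\mathbf P^\perp_{\mathcal S}\mathbf\Phi\boldsymbol\xi\|_2=\varepsilon^k\Big(\Big|\sum_i\xi_if_k(t_i)\Big|+O(\varepsilon)\|\boldsymbol\xi\|_\infty\Big). \tag{17}$$
If $P$ does not divide $k$, then $f_k(t)=t^{-\rho_k}\prod_{i\in\mathcal S}(t-t_i)$.

At such an iteration $k$, give each pending node the weight
$$w_j=x_j\,t_j^{-\rho_k}\prod_{l\in\mathcal T^{k-1}}(t_j-t_l),$$
and put $\mu_0=\sum w_j$ and $\mu_1=\sum w_jt_j$. The *leader* is a pending index $i$ that maximizes $|w_i|t_i$.

OLS minimizes the next residual. Apply (17) to the pending part of $\mathbf x$. For small $\varepsilon$, uniformly over signals, the selected node $s$ satisfies
$$|\mu_1-s\mu_0|\le|\mu_1-t_i\mu_0|+\tfrac14|w_i|t_i. \tag{18}$$

The iterations $k<m$ not divisible by $P$ form $K^2$ blocks of length $3K+1$, one for each value of $\rho$. Suppose a node is still pending after the last block. Then at most $K-1$ blocks select a support node.

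*2) Every other block selects a node above its current leader:* Suppose instead that all selections in such a block lie below the leader. With leader $i$, each selection multiplies $|w_i/w_j|$ by at least $t_i/(2t_{i-1})$ for pending $j<i$. The leader therefore never decreases, and four consecutive iterations share a leader $i$.

At the third of them, the two preceding selections give
$$|w_j|\le4|w_i|t_{i-1}^2/t_i\qquad(j<i).$$
The fact that $i$ still leads at the fourth gives
$$|w_j|t_j\le2|w_i|t_i^2/t_j\qquad(j>i).$$
For large $M$, it follows that $|\mu_1-t_i\mu_0|\le\frac14|w_i|t_i$ and $|\mu_1-s\mu_0|\ge\frac34|w_i|t_i$. This contradicts (18).

*3) Each such selection gives an equation:* If $s>t_i$, then (18) gives $|\mu_0|\le6K|w_i|t_i/t_{i+1}$. Nodes above $t_i$ contribute at most $K|w_i|t_i/t_{i+1}$ to $\mu_0$.

Divide by the product of $-t_l$ over the previously selected $l>i$. For $j\le i$, the resulting factors $1-t_j/t_l$ have product within $mt_i/t_{i+1}$ of $1$. Replacing them by $1$ gives
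$$\Big|\sum_{j\in\mathcal A}x_jg(t_j)\Big|\le t_i^{\,C-M}\max_{j\in\mathcal A}|x_j|,\qquad g(t)=t^{-\rho_k}\prod_{l\in\mathcal T^{k-1},\ l<i}(t-t_l). \tag{19}$$
Here $\mathcal A$ is the set of pending indices $j\le i$. The letter $C$ denotes constants depending only on $K$.

*4) There are too many equations:* At least $K^2-K+1$ blocks give an equation (19), so $K$ of them share a leader $i$. Their sets $\mathcal A$ are nonempty and decrease with time.

Let $e$ be the least integer such that the $e$-th equation from the end has $|\mathcal A|\le e$. Number the last $e$ equations chronologically. By minimality,
$$|\mathcal A_1|=e,\qquad |\mathcal A_l|\ge e-l+1.$$
Each of these sums may be extended to $\mathcal A_1$, since $g_l$ vanishes at the nodes in $\mathcal A_1\setminus\mathcal A_l$.

Regard $D=\det[g_l(t_j)]_{l\le e,\,j\in\mathcal A_1}$ as a Laurent polynomial in independent variables $t_1,\dots,t_i$. We claim that it is nonzero. Choose distinct $j_e\in\mathcal A_e,\dots,j_1\in\mathcal A_1$. The variable $t_{j_e}$ is not a root of any $g_l$, and $g_e$ has the unique lowest power of $t$. Thus the coefficient of the lowest power of $t_{j_e}$ in $D$ is a nonzero monomial times the minor without row $e$ and column $j_e$. Induction proves the claim.

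The coefficients of $D$ are integers. Their absolute sum and the total absolute degree of each monomial are bounded in terms of $K$. For large $M$, the lexicographically leading monomial therefore dominates at our nodes, and $|D|\ge t_i^{-C}$.

Cramer's rule and (19) now give
$$\max_{j\in\mathcal A_1}|x_j|\le t_i^{\,C-M}\max_{j\in\mathcal A_1}|x_j|,$$
which is impossible for $M>C$. Hence the whole support is selected in fewer than $m$ iterations. ∎
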